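# A Short Proof of the Convergence Rate of Sample Average Approximation for the Optimal Esscher Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Xu and Fu showed that, under moment conditions, sample average approximation (SAA) estimates the variance-minimizing Esscher parameter of a Lévy model, and the optimal value, at rate $O_p(n^{-1/2})$. We give a short proof, for nondegenerate models and compact convex parameter sets, that uses no uniform law of large numbers and no general SAA theorem. When the variance is finite at feasible points near the optimum, both errors are bounded pathwise by constant multiples of the errors of two ordinary sample means. This gives strong consistency and, under a second moment condition at the optimum, a mean square error of order $1/n$.

*Keywords:* importance sampling; sample average approximation; Esscher transform; convergence rate; Lévy processes

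## 1. Introduction

Prices of path-dependent derivatives in Lévy models are often computed by simulation, at a cost governed by the variance of the estimator. Importance sampling lowers this variance by changing the probability measure; see Glasserman [1]. Within a parametric family of measures, choosing the best one is a stochastic optimization problem. Su and Fu [2] treated it by stochastic approximation for geometric Brownian motion, and Kawai [3] did so for Esscher transforms of Lévy processes.

Sample average approximation (SAA) instead minimizes an empirical second moment. Jourdain and Lelong [4] analyzed this method for Gaussian vectors, Badouraly Kassim et al. [5] for jump diffusions, and Badowski [6] for exponential changes of measure. These analyses pass through locally uniform convergence of the empirical objective. For general Lévy processes, Jiang et al. [7] established consistency (their Theorem 1) and the rate $O_p(n^{-1/2})$ for optimal values and solutions (their Theorem 2). The rate theorem is our subject. Its proof in [7] differentiates twice under the expectation, argues for Lipschitz continuity of the integrand and its gradient, and then invokes two general theorems from Kim et al. [8].

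The objective is convex (see, e.g., Ryu and Boyd [9]), and convexity is known to shorten such arguments. Hjort and Pollard [10] obtain consistency and rates together, using a quadratic expansion at a stationary point and a lemma that turns pointwise into uniform convergence. Closest to our argument is Milz [11], who bounds the error of an SAA solution by the error of the sample gradient at the true solution; see also King-Roskamp et al. [12] for a related use of strong monotonicity. Milz assumes differentiability and a modulus of strong convexity common to all realizations. The latter fails here, since the integrand is identically zero whenever the payoff is zero.

We follow the same principle of measuring the sampling error only at the true solution. We also use an observation of Jourdain and Lelong [4] from the Gaussian case: the normalizing constant of the measure change supplies curvature to the empirical objective. What we add is a quadratic lower bound for the Esscher integrand, proved directly from elementary inequalities for $e^x$. Averaging this bound reduces the rate theorem to the formula for the variance of a sample mean. The optimum may lie on the boundary of the parameter set.

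Section 2 states the problem and the nondegeneracy assumption, which is implicit in [7]. Section 3.1 contains the whole proof. Section 3.2 recovers the statements of [7] and shows by example why our two side conditions are needed. Section 4 is a brief conclusion.

## 2. Preliminaries

### 2.1. The Lévy model and the Esscher transform

Let $X=\{X_t,\,0\le t\le T\}$ be a Lévy process in $\mathbb R^d$ under $\mathbb P$, and let $F(X)$ be a real-valued payoff. Write
$$
\varphi(\lambda)=\log\mathbb E\big[e^{\langle\lambda,X_T\rangle}\big]\in(-\infty,\infty].
$$
As in [7], $C\subset\mathbb R^d$ is a nonempty compact convex set on which $\varphi$ is finite. We denote its diameter by $R$. For $\lambda\in C$, the Esscher measure $\mathbb P_\lambda$ has density $e^{\langle\lambda,X_T\rangle-\varphi(\lambda)}$ with respect to $\mathbb P$.

We call the model *nondegenerate* if

**(A)** $\mathbb P(F(X)\ne0)>0$, and there is no $u\neq0$ for which $\langle u,X_T\rangle$ is a.s. constant.

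### 2.2. The optimization problem and its approximation

The importance sampling estimator of $\mathbb E[F(X)]$ under $\mathbb P_\lambda$ has second moment
$$
f(\lambda)=\mathbb E[g(X,\lambda)],\qquad g(X,\lambda)=F(X)^2e^{\varphi(\lambda)-\langle\lambda,X_T\rangle}.
$$
Given independent copies $X^1,X^2,\dots$ of $X$, put $f_n(\lambda)=\frac1n\sum_{i=1}^n g(X^i,\lambda)$. The true and approximate problems are
$$
v^*=\min_{\lambda\in C}f(\lambda),\qquad v_n^*=\min_{\lambda\in C}f_n(\lambda),
$$
with solution sets $\pi^*$ and $\Pi_n^*$. These sets are nonempty, because $\varphi$, $f_n$ and $f$ are lower semicontinuous by Fatou's lemma. Fix $\lambda^*\in\pi^*$, and let $\lambda_n^*$ be any measurable choice from $\Pi_n^*$.

Two of the moment conditions of [7] will appear, and we keep their names:
$$
\begin{aligned}
\Xi_1&=\big\{\lambda\in C:\ \mathbb E[e^{-2p\langle\lambda,X_T\rangle}]<\infty\text{ and }\mathbb E[|F(X)|^{4p}]<\infty\text{ for some }p>1\big\},\\
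\Xi_3&=\big\{\lambda\in C:\ \mathbb E\big[g(X,\lambda)^2(1+\|X_T\|^2)\big]<\infty\big\}.
\end{aligned}
$$
Since $f$ may take the value $\infty$, we also define
$$
\Xi_0=\big\{\lambda\in C:\ f(\lambda^*+t(\lambda-\lambda^*))<\infty\text{ for some }t\in(0,1]\big\}.
$$
If $f$ is finite at all points of $C$ near $\lambda^*$, then $\Xi_0=C$.

**Remark 1.** Assumption (A) is not written out in [7], but the rate proof there relies on a positive definite Hessian of $f$, which implies (A). Indeed, if (A) fails, then $f$ is identically zero or constant along some direction $u$. Remark 3 covers degenerate models, and Example 1 shows that the rate for $\lambda_n^*$ can fail for them.

## 3. Main Results

### 3.1. Convergence of the SAA solutions

Put $G=g(X,\lambda^*)$, so that $\mathbb E[G]=v^*$. Let $S$ be the linear span of $\Xi_0-\lambda^*$, and let $Y$ be the orthogonal projection of $X_T$ onto $S$. In the usual full-dimensional case, $Y=X_T$. The vector $Z$ below plays the role of the gradient of $g(X,\cdot)$ at $\lambda^*$.

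**Lemma 1.** *Assume (A) and $v^*<\infty$. There are constants $\mu\in S$ and $\kappa>0$ such that $Z=G(\mu-Y)$ is integrable and, whenever $\lambda^*+h\in\Xi_0$,*
$$
\langle h,\mathbb E[Z]\rangle\ge0, \tag{1}
$$
$$
g(X,\lambda^*+h)\ \ge\ G+\langle h,Z\rangle+\kappa G\|h\|^2. \tag{2}
$$

*Proof.* The case $S=\{0\}$ is trivial. Otherwise, let $\tilde Y$ be independent of $X$, with the law that $Y$ has under $\mathbb P_{\lambda^*}$. For $h\in S$ with $\lambda^*+h\in C$, we have $\mathbb E[e^{\langle h,\tilde Y\rangle}]=e^{\varphi(\lambda^*+h)-\varphi(\lambda^*)}$, so
$$
g(X,\lambda^*+h)=G\,e^{-\langle h,Y\rangle}\,\mathbb E\big[e^{\langle h,\tilde Y\rangle}\big]. \tag{3}
$$

We first prove (1), by the standard argument with monotone difference quotients. Let $\lambda^*+h\in\Xi_0$. By (3) and the optimality of $\lambda^*$, for $0<t\le1$,
$$
0\le\frac{f(\lambda^*+th)-f(\lambda^*)}{t}=\mathbb E\bigg[G\,\frac{e^{t\langle h,\tilde Y-Y\rangle}-1}{t}\bigg].
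$$
The integrand is integrable for some $t$, and it decreases to $G\langle h,\tilde Y-Y\rangle$ as $t\downarrow0$. By monotone convergence, this limit is integrable and has nonnegative mean. Such vectors $h$ span $S$, so $G(\tilde Y-Y)$ is integrable. Since $\mathbb P(G>0)>0$, Fubini's theorem shows that $\tilde Y$ has a finite mean $\mu$. Then $Z=\mathbb E[G(\tilde Y-Y)\mid X]$ is integrable and satisfies (1).

For (2), write $x_+=\max(x,0)$ and set
$$
c=\frac12\min_{u\in S,\ \|u\|=1}\mathbb E\big[\langle u,\tilde Y-\mu\rangle_+^2\wedge1\big].
$$
The expectation is continuous in $u$. It is positive because $\langle u,\tilde Y-\mu\rangle$ has mean zero and, by (A) and the equivalence of $\mathbb P_{\lambda^*}$ and $\mathbb P$, is not a.s. zero. Hence $c>0$. Put $\kappa=c/(1+cR^2)$. The inequalities $e^x\ge1+x+x_+^2/2$ and $\log(1+y)\ge y/(1+y)$, $y\ge 0$, give
$$
\mathbb E\big[e^{\langle h,\tilde Y-\mu\rangle}\big]\ge1+c\|h\|^2\ge e^{\kappa\|h\|^2}\qquad(h\in S,\ \|h\|\le R).
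$$
Substituting in (3) and using $e^x\ge1+x$, we obtain
$$
g(X,\lambda^*+h)\ge G\,e^{\langle h,\mu-Y\rangle+\kappa\|h\|^2}\ge G+\langle h,Z\rangle+\kappa G\|h\|^2. \qquad\square
$$

**Theorem 1.** *Assume (A), $v^*<\infty$, and $\Pi_n^*\subseteq\Xi_0$ a.s. for every $n$. (The last condition holds if $f$ is finite at all points of $C$ near $\lambda^*$.)*

*(i) The solution $\lambda^*$ is unique, and almost surely $v_n^*\to v^*$ and $\sup_{\lambda\in\Pi_n^*}\|\lambda-\lambda^*\|\to0$.*

*(ii) If also $\lambda^*\in\Xi_3$, there is a constant $K<\infty$ such that*
$$
\mathbb E\big[\|\lambda_n^*-\lambda^*\|^2+|v_n^*-v^*|^2\big]\le K/n\qquad\text{for all }n\ge1.
$$
*In particular, $\|\lambda_n^*-\lambda^*\|=O_p(n^{-1/2})$ and $|v_n^*-v^*|=O_p(n^{-1/2})$.*

*Proof.* Let $\bar G_n=f_n(\lambda^*)$ and $\bar Z_n$ be the sample means of $G$ and $Z$ over $X^1,\dots,X^n$, and denote their errors by
$$
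\alpha_n=|\bar G_n-v^*|,\qquad\beta_n=\|\bar Z_n-\mathbb E[Z]\|.
$$
Take any point $\lambda^*+h$ of $\Pi_n^*$. Averaging (2) over the sample and using (1), we get
$$
0\ \ge\ v_n^*-\bar G_n\ \ge\ -\beta_n\|h\|+\kappa\bar G_n\|h\|^2. \tag{4}
$$
Thus $\bar G_n\|h\|\le\beta_n/\kappa$ and $|v_n^*-\bar G_n|\le\beta_n\|h\|$. Since $\|h\|\le R$, it follows that
$$
v^*\|h\|\le R\alpha_n+\beta_n/\kappa,\qquad|v_n^*-v^*|\le\alpha_n+R\beta_n, \tag{5}
$$
where $v^*>0$ by (A).

(i) By the strong law of large numbers, $\alpha_n,\beta_n\to0$ a.s., so (5) gives both limits. Taking expectations in (2) gives $f(\lambda)\ge v^*(1+\kappa\|\lambda-\lambda^*\|^2)$ on $\Xi_0$, while $f=\infty$ on $C\setminus\Xi_0$. This proves uniqueness.

(ii) If $\lambda^*\in\Xi_3$, then $G$ and $Z$ are square integrable, because $\|Z\|\le G(\|\mu\|+\|X_T\|)$. Therefore
$$
\mathbb E[\alpha_n^2]=\frac{\operatorname{Var}(G)}n,\qquad\mathbb E[\beta_n^2]=\frac{\mathbb E\big[\|Z-\mathbb E[Z]\|^2\big]}n.
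$$
Squaring (5) and taking expectations gives the mean square bound, and Markov's inequality gives the rates. $\square$

**Remark 2.** Under the assumptions of part (ii), inequality (4) and the Cauchy–Schwarz inequality also give $\mathbb E[|v_n^*-\bar G_n|]=O(1/n)$. So $v_n^*$ has bias $O(1/n)$, and $\sqrt n\,(v_n^*-v^*)$ converges in law to $N(0,\operatorname{Var}(G))$.

**Remark 3.** The proof adapts to degenerate models. If $F(X)=0$ a.s., then $v_n^*=v^*=0$ and every parameter is optimal. Otherwise, let $N$ be the space of those $u\in S$ for which $\langle u,X_T\rangle$ is a.s. constant, and let $h^\perp$ be the component of $h$ orthogonal to $N$. Define $c$ using only unit vectors of $S\cap N^\perp$, with $c=1$ if there are none. Both $\tilde Y-\mu$ and $Z$ are a.s. orthogonal to $N$, so (2), (4) and (5) hold with $\|h^\perp\|$ in place of $\|h\|$. Under the remaining assumptions of Theorem 1, its conclusions for values are therefore unchanged, and its conclusions for parameters hold modulo $N$.

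**Remark 4.** Theorem 3 of [7] concerns Newton iteration for a fixed sample and is independent of the rate theorem. For completeness, we recall the classical argument (Ortega and Rheinboldt [13]). Suppose that $f_n$ is $C^2$ near $\lambda_n^*$, that its Hessian $H$ at $\lambda_n^*$ is invertible, and that $\nabla f_n(\lambda_n^*)=0$, as the proof in [7] also requires. One Newton step sends $\lambda_n^*+h$ to
$$
\lambda_n^*+h-\big(H^{-1}+o(1)\big)\big(Hh+o(\|h\|)\big)=\lambda_n^*+o(\|h\|).
$$
On a small enough ball around $\lambda_n^*$, each step at least halves the error, so the iterates converge.

### 3.2. Verifying the conditions

Theorem 2 of [7] assumes that $\lambda^*$ belongs to $\Xi_1\cap\Xi_3$ and to a further moment set $\Xi_2$, which we do not need. It also assumes
$$
\|\nabla\varphi(\lambda)\|<\infty,\qquad\|\nabla^2\varphi(\lambda)\|<\infty,\qquad\mathbb E\big[\|\nabla_\lambda^2g(X,\lambda)\|\big]<\infty. \tag{6}
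$$
Here $\nabla\varphi(\lambda)$ and $\nabla^2\varphi(\lambda)$ are the mean and covariance matrix of $X_T$ under $\mathbb P_\lambda$. At boundary points of the domain of $\varphi$, we take this as their definition. In either case,
$$
\nabla_\lambda^2g(X,\lambda)=g(X,\lambda)\Big(\nabla^2\varphi(\lambda)+(\nabla\varphi(\lambda)-X_T)(\nabla\varphi(\lambda)-X_T)^\top\Big). \tag{7}
$$

**Corollary 1** (Theorems 1 and 2 of [7]). *Assume (A).*

*(i) If $\pi^*$ and, almost surely, all the sets $\Pi_n^*$ lie in $\Xi_1$, then a.s. $v_n^*\to v^*$ and the Hausdorff distance between $\pi^*$ and $\Pi_n^*$ tends to zero.*

*(ii) Let $\lambda^*\in\Xi_3$. Then $\|\lambda_n^*-\lambda^*\|$ and $|v_n^*-v^*|$ are $O_p(n^{-1/2})$ under either of the following conditions:*

- *(a) Condition (6) holds at all $\lambda\in C$ near $\lambda^*$.*
- *(b) $\lambda^*\in\Xi_1$, and $\varphi$ is finite on a neighborhood of $\lambda^*$ in $\mathbb R^d$.*

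*Proof.* We check that $v^*<\infty$ and $\Pi_n^*\subseteq\Xi_0$, and apply Theorem 1. By the Cauchy–Schwarz inequality,
$$
f(\lambda)^2\le e^{2\varphi(\lambda)+\varphi(-2\lambda)}\,\mathbb E[F(X)^4]. \tag{8}
$$
So $f$ is finite on $\Xi_1$, and $\Xi_1\subseteq\Xi_0$. This proves (i).

For (ii), it suffices to show that $f$ is finite at all points of $C$ near $\lambda^*$. In case (a), taking traces and expectations in (7) gives $f(\lambda)\operatorname{tr}\nabla^2\varphi(\lambda)<\infty$, and the trace is positive by (A).

In case (b), take $p$ from the definition of $\Xi_1$ and put $\theta=(2p-2)/(2p+1)\in(0,1)$. Then
$$
-2(\lambda^*+h)=\theta\,(\lambda^*-2h/\theta)+(1-\theta)(-2p\lambda^*).
$$
For small $h$, the convex function $\varphi$ is finite at both $\lambda^*-2h/\theta$ and $-2p\lambda^*$. It is therefore finite at $-2(\lambda^*+h)$, and (8) applies. $\square$

The range of $\lambda$ in (6) is not specified in [7]. If (6) is imposed on $C$, or just near $\lambda^*$, case (a) applies. If it is imposed only at $\lambda^*$, with derivatives in the ordinary sense, then $\varphi$ is finite near $\lambda^*$ and case (b) applies. Imposing it only at $\lambda^*$ with one-sided derivatives would make the statement false, as Example 2 shows.

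The following examples show that neither (A) nor the inclusion $\Pi_n^*\subseteq\Xi_0$ can be deleted from Theorem 1(ii). They are not used in the proofs above.

**Example 1.** Let $T=1$ and $X=(B,0)$, where $B$ is a standard Brownian motion. Let $F(X)=\mathbf 1\{|B_1|\le1\}$, and let $C$ be the closed unit disc centered at $(1,0)$. All the moment conditions hold. The function $f$ depends only on the first coordinate $s$ of $\lambda$ and is even and strictly convex in $s$, so $\lambda^*=(0,0)$ is unique.

Let $m_n$ be the average of those sampled values of $B_1$ that lie in $[-1,1]$, when there are any. As a function of $s$, $\log f_n$ has slope $-m_n$ at $0$ and second derivative in $[1,2]$. By the central limit theorem, the event $m_n\ge2n^{-1/2}$ has probability bounded away from zero for large $n$. On this event the minimizing $s$ lies in $[n^{-1/2},1]$. Then $(s,\sqrt s)$ belongs to $\Pi_n^*$ and is at distance at least $n^{-1/4}$ from $\lambda^*$.

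**Example 2.** Let $d=T=1$, $C=[0,1]$ and $X=-J$, where $J$ is a compound Poisson process with lognormal jumps. Let $F(X)^2=1+\mathbf 1\{J_1=0\}$. Then (A) holds, and $f(\lambda)=\infty$ for $\lambda>0$, so $\lambda^*=0$ and $\Xi_0=\{0\}$. Since $F$ is bounded and $J_1$ has moments of all orders, the moment conditions of [7] and the one-sided form of (6) hold at $\lambda^*$.

Also $\max_{i\le n}J_1^i=o(n^{1/4})$ a.s., and $\varphi'(0+)=-\mathbb E[J_1]$. Hence, almost surely,
$$
f_n'(n^{-1/4})\longrightarrow\mathbb E\big[F(X)^2(J_1-\mathbb E[J_1])\big]=-\mathbb P(J_1=0)\,\mathbb E[J_1]<0.
$$
By the convexity of $f_n$, we have $\lambda_n^*>n^{-1/4}$ for all large $n$.

## 4. Conclusion

For nondegenerate models, the consistency and rate theorems of [7] both follow from the lower bound (2). Together with the optimality of $\lambda^*$, it controls the SAA errors by those of two sample means, so no convergence theory for random functions is needed. Under the moment condition $\lambda^*\in\Xi_3$, the same argument strengthens the rate in probability to a mean square bound valid for every sample size.

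## References

[1] P. Glasserman, Monte Carlo Methods in Financial Engineering, Springer, New York, 2003.

[2] Y. Su, M. C. Fu, Optimal importance sampling in securities pricing, J. Comput. Finance 5 (2002) 27–50.

[3] R. Kawai, Optimal importance sampling parameter search for Lévy processes via stochastic approximation, SIAM J. Numer. Anal. 47 (2008) 293–307.

[4] B. Jourdain, J. Lelong, Robust adaptive importance sampling for normal random vectors, Ann. Appl. Probab. 19 (2009) 1687–1718.

[5] L. Badouraly Kassim, J. Lelong, I. Loumrhari, Importance sampling for jump processes and applications to finance, arXiv:1307.2218.

[6] T. Badowski, Adaptive importance sampling via minimization of estimators of cross-entropy, mean square, and inefficiency constant, arXiv:1505.06448.

[7] G. Jiang, C. Xu, M. C. Fu, On sample average approximation algorithms for determining the optimal importance sampling parameters in pricing financial derivatives on Lévy processes, Oper. Res. Lett. 44 (2016) 44–49. Statements and numbering are cited from the preprint version.

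[8] S. Kim, R. Pasupathy, S. G. Henderson, A guide to sample-average approximation, in: M. C. Fu (Ed.), Handbook of Simulation Optimization, chap. 8, Springer, New York, 2014.

[9] E. K. Ryu, S. P. Boyd, Adaptive importance sampling via stochastic convex programming, arXiv:1412.4845.

[10] N. L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, arXiv:1107.3806.

[11] J. Milz, Sample average approximations of strongly convex stochastic programs in Hilbert spaces, arXiv:2104.05114.

[12] M. King-Roskamp, G. Rioux, R. Choksi, T. Hoheisel, On the computational and statistical efficiency of the empirical maximum entropy on the mean method, arXiv:2608.27705.

[13] J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.
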